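# Event-triggered boundary damping of the wave equation: the shape of the domain can force Zeno behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multidimensional wave equation whose Neumann boundary damping is sampled by the event-triggering rule of Baudouin, Marx, Tarbouriech and Valein. Each update launches a wave front along the inward normals, and we ask what happens when this front comes back to the sensor.

Suppose that an open family of chords meets the damped boundary normally at both ends, each chord crossing an odd number of focal points. We prove that a Zeno-free solution can never change its control at the ends of these chords, whatever the gain and the thresholds. For every gain below one, no Zeno-free solution then starts from an open dense set of $H^2\times H^1$ data, nor from certain smooth compactly supported data. This applies to a disc with a circular hole avoiding the centre, and contradicts the Zeno-freeness theorem stated for this rule.

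If the hole is concentric and the gain is a constant below one, we prove in every dimension that Zeno behavior is absent for data of Gevrey order 3 in the angular variables. The bound on the gain is sharp. For nonzero data that are analytic in these variables, the constant term of the threshold can be removed. The energy then decays exponentially if the relative threshold is small.

## 1 Introduction

A wave equation is exponentially stabilized by a boundary damping acting on a suitable part of the boundary [10]. In an event-triggered implementation, the boundary velocity is sampled and then held until the sampling error reaches a threshold. One must then exclude the *Zeno phenomenon*, that is, infinitely many updates in finite time.

For bounded control and observation operators this is well understood. In-domain damping is treated in [2, 11], and a general semigroup theory is given in [1]. Unbounded control operators are allowed in [14], with compact feedbacks, and one-dimensional hyperbolic systems are studied in [4, 13]. None of these results covers the boundary damping of a multidimensional wave, where the actuator and the sensor are both unbounded.

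That problem was introduced in [3]. Theorem 2 of [3] states that, under the usual multiplier condition, a positive constant $\nu_0$ in the threshold excludes Zeno behavior for all $H^2\times H^1$ data. Because of this constant, only convergence to a neighborhood of the origin is obtained there.

An update is a discontinuity of the Neumann datum, so it emits a wave front. We ask whether the triggering mechanism can cope with the echoes of its own updates. The answer depends on geometric features that the multiplier condition does not see.

- If a piece of the front returns to the damped boundary all at once, after an odd number of focal points, then the measured velocity becomes unbounded. No finite number of further updates can prevent this (Theorem 1). For gains below one, however small, we obtain counterexamples to [3, Theorem 2] in every dimension $n\ge2$ (Theorem 2).
- On a spherical shell with constant gain $\alpha<1$, the loop is Zeno-free for data of Gevrey order 3 in the angles. For nonzero data analytic in the angles one can take $\nu_0=0$, and a small relative threshold then gives exponential decay to the origin (Theorem 3).

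The transformation of a jump into a logarithm at a caustic is classical. It is the time-domain form of the Gouy phase shift; see [5], and [15] for the resulting fourfold cycle of echoes. What we add is its consequence for sampled control, which is proved for arbitrary $L^2$ samples by reciprocity.

The positive result rests on a bound for the sum of the squared jumps that does not depend on the number of updates. It adapts Popov's method and the use of kernels of positive type [6]. The exponent 3 is the familiar one for glancing rays [12].

Section 2 defines the closed loop. Section 3 contains the theorems and their proofs. Section 4 gives examples and open questions, and one technical lemma is proved in the appendix.

**Notation.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Gamma_1)$, and $\nu$ is the outward unit normal. The principal curvatures $\kappa_i$ are the eigenvalues of $D\nu$, so they are positive on the boundary of a ball. The Heaviside function is $H$. We set $H^1_{\Gamma_0}=\{v\in H^1(\Omega):v|_{\Gamma_0}=0\}$ and $\mathcal H=(H^2(\Omega)\cap H^1_{\Gamma_0})\times H^1_{\Gamma_0}$.

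## 2 Problem Statement

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain. Its boundary is the disjoint union of two nonempty closed sets $\Gamma_0$ and $\Gamma_1$. We consider

$$
\begin{cases}
\partial_t^2z-\Delta z=0&\text{in }\mathbb R_+\times\Omega,\\
z=0&\text{on }\mathbb R_+\times\Gamma_0,\\
\partial_\nu z=u&\text{on }\mathbb R_+\times\Gamma_1,\\
(z,\partial_tz)(0)=(z_0,z_1)\in\mathcal H.
\end{cases}\tag{2.1}
$$

Solutions are weak solutions in $C(\mathbb R_+;H^1_{\Gamma_0})\cap C^1(\mathbb R_+;L^2(\Omega))$, and their energy is $E=\frac12\int_\Omega(|\partial_tz|^2+|\nabla z|^2)$. The output is $y=\partial_t(z|_{\Gamma_1})$, which is a priori a distribution in time.

The feedback to be sampled is $u=-\alpha y$, where the gain $\alpha$ is smooth and positive on $\Gamma_1$. In [3] it is assumed that, for some $x_0\notin\overline\Omega$ and $\alpha_1>0$,

$$
\Gamma_1=\{x\in\partial\Omega:(x-x_0)\cdot\nu>0\},\qquad \alpha=\alpha_1(x-x_0)\cdot\nu.\tag{2.2}
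$$

Under (2.2), the energy of the continuous-time loop decays exponentially, uniformly over finite-energy data [10]. All our examples are compatible with (2.2).

Let $(\phi_j)$ be an orthonormal basis of eigenfunctions of $-\Delta$, with Dirichlet condition on $\Gamma_0$, Neumann condition on $\Gamma_1$ and eigenvalues $\omega_j^2$. For $g\in L^2(\Gamma_1)$, the solution at rest for $t<0$ with $u=H(t)g$ is

$$
w_g(t)=H(t)\sum_j\frac{1-\cos\omega_jt}{\omega_j^2}\langle g,\phi_j\rangle\phi_j.\tag{2.3}
$$

Its output is the *step response*, denoted by $S(t)g$. The series converges in $H^1(\Omega)$. Hence, as distributions in $t$,

$$
\langle S(t)g,\psi\rangle=\langle g,S(t)\psi\rangle,\qquad g,\psi\in L^2(\Gamma_1).\tag{2.4}
$$

Let $z^\circ$ solve (2.1) with the constant control $u=\partial_\nu z_0$. Then $\partial_tz^\circ$ is the finite-energy solution with data $(z_1,\Delta z_0)$ and $u=0$. The output $y^\circ$ of $z^\circ$ therefore belongs to $C(\mathbb R_+;L^2(\Gamma_1))$ and depends continuously on the data in $\mathcal H$.

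We now describe the loop of [3]. Set $t_0=0$ and $q_0=z_1|_{\Gamma_1}$, and apply $u=-\alpha q_k$ on $[t_k,t_{k+1})$. The jumps of the Neumann datum are

$$
g_0=-\alpha q_0-\partial_\nu z_0,\qquad g_k=-\alpha e_k,\qquad e_k=q_k-q_{k-1}\quad(k\ge1).
$$

The data are called *compatible* if $g_0=0$. If the control is frozen after the $k$-th update, the output is

$$
y_k(t)=y^\circ(t)+\sum_{j\le k}S(t-t_j)g_j.\tag{2.5}
$$

With $E$ the energy of this frozen continuation, and parameters $\gamma>0$ and $\nu_0\ge0$, the rule is

$$
t_{k+1}=\inf\{t\ge t_k:\ \|y_k(t)-q_k\|^2\ge\gamma E(t)+\nu_0\},\qquad q_{k+1}=y_k(t_{k+1}).\tag{2.6}
$$

Thus the sensor is read before the actuator switches. The formula allows $t_{k+1}=t_k$.

We call step $k$ *well defined* if there is an interval $[t_k,t')$ such that:

- $y_k$ is a right-continuous, locally bounded, $L^2(\Gamma_1)$-valued function on this interval;
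- the inequality in (2.6) holds somewhere in it, or $t'=\infty$.

The loop is *solvable up to time $T$* if finitely many well-defined steps lead to some $t_k\in[T,\infty]$. In that case $y\in L^\infty(0,T;L^2(\Gamma_1))$. Moreover, with $e=y-q_k$ on $[t_k,t_{k+1})$,

$$
u=-\alpha y+\alpha e,\qquad \|e\|^2\le\gamma E+\nu_0\qquad\text{on }(0,T).\tag{2.7}
$$

The loop has a *Zeno-free solution* if it is solvable up to every finite time. Such a solution is unique by construction.

**Remark 1.** The solution is asserted in [3] to lie in $C(\mathbb R_+;H^2(\Omega))$. In that class $\partial_\nu z$ is continuous in time, so the control cannot switch at all. The argument in [3] uses the regularity of strong solutions after each update, which requires a compatibility condition that the update destroys. We therefore work with weak solutions. Theorem 2 below shows that this weakening does not restore Zeno-freeness in general.

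**Problem 1.** For the loop (2.1), (2.6):

- *(i)* Can the shape of $\Omega$ rule out Zeno-free solutions, however small the gain and whatever $\gamma$ and $\nu_0>0$?
- *(ii)* Are there domains satisfying (2.2) in which Zeno-free solutions exist for a dense class of data, and is $\nu_0>0$ needed there?

## 3 Main Results

### 3.1 Obstruction and stability theorems

A nonempty relatively open set $\Sigma\subset\Gamma_1$ is a *sheet of width $d>0$* if, for every $\xi\in\Sigma$, the point $\Phi(\xi)=\xi-d\,\nu(\xi)$ satisfies

$$
\Phi(\xi)\in\Sigma,\qquad \nu(\Phi(\xi))=-\nu(\xi),\qquad \{\xi-t\nu(\xi):0<t<d\}\subset\Omega .
$$

Then $\Phi$ is an involution of $\Sigma$, so its Jacobian $J=\prod_i|1-d\kappa_i|$ does not vanish. The number

$$
m=\#\{i:\kappa_i>1/d\}
$$

counts the focal points on the chord, with multiplicity. It is locally constant. We require it to be constant on $\Sigma$ and call it the *index*. For example, in a disc with a hole, the ends of the diameters that miss the hole form a sheet of index 1.

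**Theorem 1.** *Assume that $\Gamma_1$ contains a sheet $\Sigma$ of width $d$ and odd index. Let $(z_0,z_1)\in\mathcal H$ and $d\le T<\infty$. Let $u:[0,T)\to L^2(\Gamma_1)$ be any right-continuous step function with finitely many jumps. If the output of (2.1) belongs to $L^\infty(0,T;L^2(\Gamma_1))$, then*

$$
u(t)=\partial_\nu z_0\quad\text{on }\Sigma,\qquad 0\le t\le T-d.
$$

*In particular, whatever $\alpha$, $\gamma$ and $\nu_0$, a Zeno-free solution never changes its control on $\Sigma$.*

**Theorem 2.** *Assume the geometry of Theorem 1. Let $\alpha<1$ on $\Gamma_1$, $\gamma>0$ and $\nu_0>0$.*

- *(i) If $\partial_\nu z_0+\alpha z_1\not\equiv0$ on $\Sigma$, the loop is not solvable up to time $d$. These data form an open dense subset of $\mathcal H$.*
- *(ii) There is $z_1\in C_c^\infty(\Omega)$, of arbitrarily small $L^2$ norm, such that no Zeno-free solution starts from $(0,z_1)$, nor from any compatible datum close enough to it in $\mathcal H$.*
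- *(iii) For each $n\ge3$, there is a domain with a sheet of odd index and with $\Gamma_1$ as in (2.2), in which the following holds. The datum $(0,z_1)$ of (ii) can be chosen so that every step is well defined and the updates form an infinite sequence $t_1<t_2<\dots<t_1+d$.*

**Remark 2.** Theorem 1 does not mention the triggering rule. It applies to every rule that keeps the sampling error locally bounded, including time-dependent thresholds, and to every convention for reading the sensor at a switching time.

For the positive result, let $\Omega=\{R_0<|x|<R\}$ with $R_0>0$, let $\Gamma_1=\{|x|=R\}$, and let $\alpha$ be constant. This is (2.2) with $x_0=0$. Let $\Pi_\ell$ be the projection on spherical harmonics of degree $\ell$. For $\theta\in\{1,3\}$, set

$$
\mathcal G^\theta=\big\{(z_0,z_1)\in\mathcal H:\ \|\Pi_\ell(z_0,z_1)\|_{\mathcal H}\le Ce^{-\beta\ell^{1/\theta}}\text{ for some }C,\beta>0\text{ and all }\ell\big\}.
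$$

These are the data that are analytic ($\theta=1$) or Gevrey of order 3 ($\theta=3$) in the angles. Both spaces are dense in $\mathcal H$. They require neither compatibility nor further radial regularity.

**Theorem 3.** *Consider the shell above, and let $\gamma>0$.*

- *(i) Let $0<\alpha<1$. If $\nu_0>0$, every datum in $\mathcal G^3$ has a Zeno-free solution. If $\nu_0=0$, every nonzero datum in $\mathcal G^1$ has one.*
- *(ii) There are $\gamma_0,C,\delta>0$, depending only on $\Omega$ and $\alpha$, such that for $\gamma\le\gamma_0$ these solutions satisfy*
$$
E(t)\le Ce^{-2\delta t}E(0)+C\nu_0,\qquad t\ge0.
$$
- *(iii) If $\alpha\ge1$, the datum is in $\mathcal G^3$ and $t_1<\infty$, then $t_k=t_1$ for all $k\ge1$.*

**Remark 3.** The set in Theorem 2(i) is open, so it meets every dense class of data. The contrast between Theorems 2 and 3 is therefore due to the geometry, and not to the regularity assumed in Theorem 3.

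### 3.2 The echo of an update

On a sheet, set $U\psi=(J^{-1/2}\psi)\circ\Phi$. This is an involution of $C_c^\infty(\Sigma)$. Define also

$$
\Theta_0(t)=H(t),\qquad \Theta_1(t)=\frac1\pi\log\frac1{|t|},\qquad \Theta_{k+2}=-\Theta_k .
$$

**Lemma 1.** *Let $\Sigma$ be a sheet of width $d$ and index $m$, and let $\psi\in C_c^\infty(\Sigma)$ be real. For every $N\ge0$ and $t<(N+1)d$,*

$$
S(t)\psi=H(t)\psi+2\sum_{j=1}^N\Theta_{jm}(t-jd)\,U^j\psi+\varrho_N(t),\tag{3.1}
$$

*where $\varrho_N$ is continuous on $(-\infty,(N+1)d)$ with values in $C^\infty(\Gamma_1)$. In particular, $S(0^+)\psi=\psi$.*

*If $\psi\ne0$, then $\partial_t^2w_\psi(t)\notin L^2_{\rm loc}(\Omega)$ for all small $t>0$.*

*Proof.* Let $Q=\operatorname{supp}\psi\cup\Phi(\operatorname{supp}\psi)$. By a symbol of order $k$ we mean a classical symbol $b(\xi,\omega)\sim\sum_{j\ge0}b_j(\xi)\omega^{k-j}$ on $\Gamma_1\times[1,\infty)$, supported in $\xi\in Q$. Put

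$$
I[b](t)=\int_1^\infty e^{i\omega t}b(\cdot,\omega)\,d\omega .
$$

This is smooth for $t\neq0$. If $k\le-2$, it is continuous on $\mathbb R$ with values in $C^\infty(\Gamma_1)$. We write $\equiv$ for equality modulo smooth functions.

Near $\Gamma_1$ we use normal coordinates $x=\xi-r\nu(\xi)$, $|r|<4\eta$. Here $\eta$ is so small that points with $r>0$ lie in $\Omega$ and points with $r<0$ lie outside $\overline\Omega$.

• *First step: one crossing.* Let $b$ be a symbol of order $-1$. We construct a finite-energy solution $W$ of the wave equation in $\mathbb R\times\mathbb R^n$ with two properties. First, $W$ is smooth outside

$$
\{(t,\xi-t\nu(\xi)):t\in\mathbb R,\ \xi\in Q\}.\tag{3.2}
$$

Second, on $(-2\eta,d+2\eta)\times\Gamma_1$,

$$
\partial_\nu W\equiv I[b](t)-I[b'](t-d),\qquad \partial_tW\equiv I[c](t)+I[c'](t-d).\tag{3.3}
$$

Here $b',c,c'$ are symbols of order $-1$. The symbol $c$ has the same principal part as $b$, while $b'$ and $c'$ have the same principal part as $i^mUb$.

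Take a symbol $a$ of order $-2$, and a cutoff $\chi_0$ with small support that equals 1 near $0$. Set

$$
W(t)=e^{it|D|}W(0),\qquad W(0,x)=\chi_0(r)\int_1^\infty e^{-i\omega r}a(\xi,\omega)\,d\omega .
$$

Then $W(0)\in H^1(\mathbb R^n)$, and its wave front set lies in $\{(\xi,\omega\nu(\xi)):\xi\in Q,\ \omega>0\}$. The group $e^{it|D|}$ transports wave front sets by $(x,\zeta)\mapsto(x-t\zeta/|\zeta|,\zeta)$ [8, §23.1]. This gives the first property.

For $-2\eta<t<d+2\eta$, the set (3.2) meets $\mathbb R\times\partial\Omega$ only in $\{0,d\}\times Q$. To study $W$ near these points, write

$$
W(t,x)=\int_1^\infty\Big(\frac\omega{2\pi}\Big)^n\iint e^{i\omega\Psi}\chi_0(r')a(\xi',\omega)\,dx'\,d\zeta\,d\omega,\qquad \Psi=(x-x')\cdot\zeta+t|\zeta|-r',
$$

where $x'=\xi'-r'\nu(\xi')$. The region where $|\zeta|$ is away from 1 contributes a smooth function, by integration by parts in $x'$. The critical points of $\Psi$ in $(x',\zeta)$ are given by

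$$
\zeta=\nu(\xi'),\qquad x=\xi'-(r'+t)\nu(\xi'),
$$

and the critical value is $-r'$. Let $(\xi,r)$ be the normal coordinates of $x$. In each of the two regions the critical point is unique:

- for $t$ near $0$, we have $\xi'=\xi$ and $-r'=t-r$;
- for $t$ near $d$, we have $\xi'=\Phi(\xi)$ and $-r'=t-d+r$.

At $r'=0$, in a basis made of the principal directions and the normal, the Hessian of $\Psi$ splits into the blocks

$$
\begin{pmatrix}\kappa_i(\xi')&-1\\-1&t\end{pmatrix}\quad(1\le i\le n-1),\qquad \begin{pmatrix}0&-1\\-1&0\end{pmatrix}.
$$

Its determinant has modulus $\prod_i|1-t\kappa_i|$, and its signature is $2\,\#\{i:t\kappa_i>1\}$. Stationary phase with parameters [7, §7.7] therefore applies. The leading factor is $1$ at $t=0$ and $i^mJ(\xi')^{-1/2}$ at $t=d$. Near $\{0\}\times Q$ and $\{d\}\times Q$ respectively, we obtain

$$
W\equiv\int_1^\infty e^{i\omega(t-r)}a^{0}(t,x,\omega)\,d\omega,\qquad W\equiv\int_1^\infty e^{i\omega(t-d+r)}a^{d}(t,x,\omega)\,d\omega.\tag{3.4}
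$$

The amplitudes are classical of order $-2$. Their principal parts at $(t,r)=(0,0)$ and $(d,0)$ are those of $a$ and $i^mUa$.

Apply $\partial_t$ or $\partial_\nu=-\partial_r$ to (3.4) and set $r=0$. Then remove the dependence of the amplitudes on $t$, by Taylor's formula and integration by parts in $\omega$. Every term so obtained is a differential operator applied to $a$, possibly composed with $\Phi$, so it is supported in $Q$.

This gives (3.3), with a symbol $b$ whose principal part is that of $i\omega a$. By correcting $a$ order by order and summing asymptotically, we can prescribe $b$.

• *Second step: successive reflections.* Let $b^{(0)}=\psi/(i\pi\omega)$. Let $W_j$ be the wave associated with $b^{(j)}$, and set $b^{(j+1)}=(b^{(j)})'$. Choose $\chi\in C_c^\infty(-2\eta,d+2\eta)$ equal to 1 on $[-\eta,d+\eta]$. Consider the locally finite sum

$$
\widetilde w(t)=\operatorname{Re}\sum_{j\ge0}\chi(t-jd)\,W_j(t-jd).
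$$

For $t\in\operatorname{supp}\chi'$, the singularities of $W_j(t)$ lie outside $\overline\Omega$. Hence $(\partial_t^2-\Delta)\widetilde w$ is smooth on $\mathbb R\times\overline\Omega$. The trace of $\widetilde w$ on $\Gamma_0$ is smooth as well. On $\Gamma_1$, the Neumann traces in (3.3) telescope:

$$
\partial_\nu\widetilde w\equiv\operatorname{Re}I[b^{(0)}]\equiv H(t)\psi .
$$

These traces agree with those of the weak formulation. Indeed, each $W_j$ becomes smooth after mollification in $t$, and Green's formula then applies.

Thus $w_\psi-\widetilde w$ vanishes for $t\le-2\eta$ and solves the mixed problem with smooth source and smooth boundary data. It is therefore smooth on $\mathbb R\times\overline\Omega$: one lifts the boundary data, differentiates in $t$, and uses elliptic regularity.

By (3.3), the singularity of $S(t)\psi$ at $t=jd$ is of the form $\operatorname{Re}I[\,\cdot\,](t-jd)$. The principal part of the symbol is $\psi/(i\pi\omega)$ for $j=0$, and $2i^{jm}U^j\psi/(i\pi\omega)$ for $j\ge1$. The lower-order terms are continuous in $t$. Finally,

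$$
\int_1^\infty\frac{e^{i\omega t}}{i\pi\omega}\,d\omega=H(t)+\frac i\pi\log|t|+\text{a continuous function}.
$$

This proves (3.1). Since $\varrho_0(t)=0$ for $t<0$, we get $S(0^+)\psi=\psi$.

For small $t>0$, the first formula in (3.4) shows that $\partial_t^2w_\psi(t)$ equals $\prod_i(1-t\kappa_i)^{-1/2}\psi(\xi)$ times the Dirac mass at $r=t$, modulo $L^2$. This proves the last assertion. ∎

### 3.3 Focusing and Zeno behavior

*Proof of Theorem 1.* Let $0=\tau_0<\tau_1<\dots$ be the switching times, and let $G_j$ be the corresponding jumps of $u$, with $G_0=u(0)-\partial_\nu z_0$.

Suppose that the conclusion fails. Then there is a first $k$ with $G_k\not\equiv0$ on $\Sigma$, and $\tau_k+d\le T$. Choose $\psi\in C_c^\infty(\Sigma)$ with $\langle G_k,U\psi\rangle\ne0$. By superposition and (2.4),

$$
\langle y(t),\psi\rangle=\langle y^\circ(t),\psi\rangle+\sum_j\langle G_j,S(t-\tau_j)\psi\rangle .
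$$

Let $t\uparrow\tau_k+d$ and use (3.1).

- The terms with $j<k$ stay bounded, because the singular terms of (3.1) are supported in $\Sigma$, where $G_j=0$.
- The finitely many terms with $j>k$ stay bounded, because $t-\tau_j\le d-(\tau_{k+1}-\tau_k)<d$.

Since $m$ is odd, it follows that

$$
\langle y(t),\psi\rangle=\pm\frac2\pi\langle G_k,U\psi\rangle\log\frac1{\tau_k+d-t}+O(1).
$$

This contradicts $y\in L^\infty(0,T;L^2(\Gamma_1))$. ∎

*Proof of Theorem 2.* By (2.4), (2.5) and $S(0^+)\psi=\psi$, every well-defined step satisfies

$$
y_k(t_k)=q_k+g_k\quad\text{on }\Sigma.\tag{3.5}
$$

So if $t_{k+1}=t_k$, then $g_{k+1}=-\alpha g_k$ on $\Sigma$. A group of $N\ge1$ simultaneous updates starting with $g_k$ therefore changes the control on $\Sigma$ by

$$
\frac{1-(-\alpha)^N}{1+\alpha}\,g_k .
$$

The factor is positive because $\alpha<1$. By Theorem 1, if $g_k$ is the first jump of its group and $g_k\not\equiv0$ on $\Sigma$, then the loop is not solvable up to time $t_k+d$.

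• *Item (i).* Take $k=0$. The excluded data form a proper closed subspace of $\mathcal H$.

• *Item (ii).* Fix $\xi_0\in\Sigma$ and $\varepsilon>0$ with $\overline B(\xi_0,4\varepsilon)\cap\partial\Omega\subset\Sigma$. Let $\psi\in C_c^\infty(\Sigma)$ be nonzero and supported in $B(\xi_0,\varepsilon)$. Fix a small $\tau\in(0,\varepsilon)$. By Lemma 1, $\partial_t^2w_\psi(\tau)$ is not in $L^2_{\rm loc}(\Omega)$. By finite propagation speed, it is supported in $B(\xi_0,2\varepsilon)$.

For the datum $(0,z_1)$ with $z_1\in C_c^\infty(\Omega)$, formula (2.3) gives

$$
\langle y^\circ(\tau),\psi\rangle=\big(\partial_t^2w_\psi(\tau),z_1\big)_{\mathcal D'(\Omega),\mathcal D(\Omega)} .
$$

The right-hand side is unbounded with respect to $\|z_1\|_{L^2(\Omega)}$, while the energy of $z^\circ$ is the constant $\frac12\|z_1\|^2_{L^2(\Omega)}$. We can thus choose $z_1\in C_c^\infty(\Omega\cap B(\xi_0,3\varepsilon))$, as small as we like in $L^2$, such that the inequality in (2.6) holds strictly for $k=0$ at $t=\tau$. Moreover, $y^\circ(t)$ vanishes outside $\Sigma$ for $t\le\tau$.

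For every compatible datum, $y_0=y^\circ$. If the datum is close enough to $(0,z_1)$, continuous dependence gives $0<t_1\le\tau$ and

$$
\|e_1\|^2_{L^2(\Gamma_1\setminus\Sigma)}<\nu_0\le\|e_1\|^2 .
$$

Hence $g_1\not\equiv0$ on $\Sigma$, which proves (ii).

• *Item (iii).* Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. Let $D$ be a smooth bounded convex domain that coincides with $\{|x'|<1\}$ in the region $|x''|\le10$. Take $x_0=(0,x_0'')$ with $|x_0''|=9$, and set

$$
\Omega=D\setminus\overline B(x_0,1/2),\qquad\Gamma_1=\partial D .
$$

Then $\Gamma_1$ is as in (2.2), and $\Sigma=\{|x'|=1,\ |x''|<8\}$ is a sheet of width 2 and index 1. Choose $z_1$ as in (ii), with $\xi_0=(1,0,\dots,0)$ and $\varepsilon=1/4$. The output $y^\circ$ is then smooth, and $t_1<1/4$.

We prove by induction that $t_1<\dots<t_k<t_1+2$ and that, for $1\le j\le k$,

$$
q_j\in C^\infty(\Gamma_1),\qquad \operatorname{supp}q_j\subset\overline B(\xi_0,1+t_j),\qquad \|e_j\|^2=\gamma E(t_j)+\nu_0 .
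$$

This holds for $k=1$. Assume it for some $k$. Then $g_0=0$ and $g_1,\dots,g_k\in C_c^\infty(\Sigma)$.

By (2.5) and Lemma 1, $y_k$ is continuous on $[t_k,t_1+2)$ with values in $C^\infty(\Gamma_1)$. By finite propagation speed, $y_k(t)$ is supported in $\overline B(\xi_0,1+t)$. At the left endpoint the error is strictly below the threshold, since

$$
\|y_k(t_k)-q_k\|=\|\alpha e_k\|<\|e_k\| .
$$

As $t\uparrow t_1+2$, we have $\|y_k(t)\|\to\infty$ because $g_1\ne0$, while the energy stays bounded. The threshold is therefore first reached, with equality, at some $t_{k+1}\in(t_k,t_1+2)$. This closes the induction. ∎

### 3.4 Well-posedness and stability on a spherical shell

Fix a real orthonormal basis of $L^2(\Gamma_1)$ made of spherical harmonics. Let $Y$ be an element of degree $\ell$, viewed as a function of the direction of $x$. Put

$$
\lambda=1+\ell,\qquad L=R-R_0,\qquad r=R-|x|,
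$$

and write the corresponding component of $z$ as $(R/|x|)^{(n-1)/2}v(t,r)Y$. When a single component is considered, $u$, $y$ and $e$ denote the coefficients on $Y$. Then $y=v_t(t,0)$, and $v$ solves, with $F=0$,

$$
v_{tt}-v_{rr}+Vv=F,\qquad -v_r(t,0)-hv(t,0)=u,\qquad v(t,L)=0,\tag{3.6}
$$

where

$$
V(r)=\frac{(\ell+\frac n2-1)^2-\frac14}{(R-r)^2},\qquad h=\frac{n-1}{2R}.
$$

The energy of this component is $\mathcal E=\frac12\int_0^L(v_t^2+v_r^2+Vv^2)-\frac h2v(t,0)^2$. We also use

$$
\mathcal N=\frac12\int_0^L(v_t^2+v_r^2+\lambda^2v^2),\qquad \mathcal M=-\int_0^L\Big(1-\frac rL\Big)v_tv_r .
$$

By Poincaré's inequality in $\Omega$, $\mathcal E$ and $\mathcal N$ are equivalent, uniformly in $\ell$. Moreover $|\mathcal M|\le\mathcal N$ and $v(t,0)^2\le C\mathcal N$. Integration by parts gives, uniformly in $\ell$,

$$
\begin{aligned}
\dot{\mathcal E}&=uy+\textstyle\int_0^L Fv_t,\\
\dot{\mathcal N}&=-v_r(t,0)\,y+O\big(\lambda\mathcal N+\textstyle\int_0^L F^2\big),\\
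\dot{\mathcal M}&=\tfrac12\big(v_r(t,0)^2+y^2\big)+O\big(\lambda\mathcal N+\textstyle\int_0^L F^2\big).
\end{aligned}\tag{3.7}
$$

The third line yields $\int_0^Ty^2\le C_T(\lambda\sup_{[0,T]}\mathcal E+\iint F^2)$. Inserting this in the first line, we obtain

$$
\sup_{[0,T]}\mathcal E+\frac1\lambda\int_0^Ty^2\le C_T\Big(\mathcal E(0)+\lambda\int_0^Tu^2+\iint F^2\Big).\tag{3.8}
$$

By density, (3.7) and (3.8) extend from smooth solutions to all finite-energy data and all square integrable $u$ and $F$.

**Lemma 2.** *For $t\ge0$ one has $S(t)Y=S_\ell(t)Y$, where*

$$
S_\ell(t)=(-1)^{\lfloor t/2L\rfloor}+\rho_\ell(t),\qquad \rho_\ell(0)=0,\qquad \|\rho_\ell\|_{H^1(0,T)}\le C_T\lambda^3 .
$$

*Moreover, $\|\langle y^\circ,Y\rangle\|_{H^1(0,T)}\le C_T\lambda\|\Pi_\ell(z_0,z_1)\|_{\mathcal H}$.*

*Proof.* Let $v$ solve (3.6) with zero data, $F=0$ and $u=1$. When $V=h=0$, the solution is

$$
v^0=\sum_{j\ge0}(-1)^j\big[(t-2jL-r)_+-(t-2(j+1)L+r)_+\big].
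$$

Its time derivative is bounded, and $v^0_t(t,0)=(-1)^{\lfloor t/2L\rfloor}$.

In general $v-v^0=\int_0^t v^1$, where $v^1$ solves (3.6) with zero data, $F=-Vv^0_t$ and $u=hv_t^0(t,0)$. Thus $\rho_\ell=v^1(\cdot,0)$, and (3.8) gives the bound on $\rho_\ell$. The last assertion is (3.8) applied to $\partial_tz^\circ$. ∎

The next lemma is proved in the appendix.

**Lemma 3.** *There is $K>0$, depending only on $\Omega$, with the following property. Let $\sigma=K\lambda^{1/3}$. For all times $\tau_1,\dots,\tau_N$ in an interval of length at most $L$, and all real $c_1,\dots,c_N$,*

$$
\sum_{j,k}e^{-\sigma|\tau_j-\tau_k|}S_\ell(|\tau_j-\tau_k|)\,c_jc_k\ge0 .
$$

It leads to a bound on the jumps that holds for arbitrary sampling times.

**Lemma 4.** *Let $0<\alpha<1$, $0<\tau\le L$ and $\tau_0\le\tau_1\le\dots\le\tau_0+\tau$. Let $(q_k)$ and $(f_k)$ be real sequences, and put $e_k=q_k-q_{k-1}$. Assume that*

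$$
q_k=f_k-\alpha\sum_{1\le j<k}S_\ell(\tau_k-\tau_j)e_j\quad(k\ge0),\qquad B:=\sum_{k\ge1}|f_k-f_{k-1}|<\infty .
$$

*Then*

$$
\sup_k|q_k-f_k|^2+\sum_{k\ge1}e_k^2\le C_\alpha\, e^{2\sigma\tau}B^2 .
$$

*Proof.* Set $\mu_k=e^{-\sigma(\tau_k-\tau_0)}$, $x_k=q_k-f_k$ and $\varphi_k=f_k-f_{k-1}$. Note that $x_0=0$. Lemma 3 and $S_\ell(0)=1$ give

$$
2\sum_{k=1}^N\mu_k^2e_kx_k=-2\alpha\sum_{1\le j<k\le N}e^{-\sigma(\tau_k-\tau_j)}S_\ell(\tau_k-\tau_j)(\mu_je_j)(\mu_ke_k)\le\alpha\sum_{k=1}^N\mu_k^2e_k^2 .
$$

Since $x_k-x_{k-1}=e_k-\varphi_k$, we also have

$$
2e_kx_k=x_k^2-x_{k-1}^2+(e_k-\varphi_k)^2+2\varphi_kx_k .
$$

The weights are nonincreasing, so $\sum_{k=1}^N\mu_k^2(x_k^2-x_{k-1}^2)\ge\mu_N^2x_N^2$. Moreover,

$$
(e_k-\varphi_k)^2-\alpha e_k^2\ge\frac{1-\alpha}2e_k^2-\frac{1+\alpha}{1-\alpha}\varphi_k^2 .
$$

Combining these facts,

$$
\mu_N^2x_N^2+\frac{1-\alpha}2\sum_{k=1}^N\mu_k^2e_k^2\le\frac{1+\alpha}{1-\alpha}B^2+2B\max_{k\le N}\mu_k|x_k| .
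$$

This holds for every $N$. It gives first $\sup_k\mu_k|x_k|\le C_\alpha B$, and then $\sum_k\mu_k^2e_k^2\le C_\alpha B^2$. It remains to use $\mu_k\ge e^{-\sigma\tau}$. ∎

*Proof of Theorem 3.* Let the datum belong to $\mathcal G^\theta$, with constant $\beta$. Call a family of numbers indexed by the basis *rapid* if it is $O(\lambda^Ne^{-\beta\lambda^{1/\theta}})$ for some $N$. Recall that the number of basis elements of degree $\ell$ grows polynomially in $\ell$.

• *First step: every step is well defined.* By the trace theorem, the coefficients of $q_0$ and $g_0$ are rapid. Assume the same for $q_j$ and $g_j$, $j\le k$. By (2.5) and Lemma 2, the difference

$$
y_k(t)-\sum_{j\le k}(-1)^{\lfloor(t-t_j)/2L\rfloor}g_j
$$

has coefficients whose $H^1(t_k,T)$ norms are rapid, for every finite $T>t_k$.

Hence $y_k$ is right-continuous and locally bounded on $[t_k,\infty)$. The suprema and total variations of its coefficients on bounded intervals are rapid. So step $k$ is well defined. If $t_{k+1}<\infty$, the coefficients of $q_{k+1}$ and $g_{k+1}$ are rapid, and the induction continues.

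Right-continuity and $S_\ell(0)=1$ give, for every $k\ge1$ with $t_k<\infty$,

$$
\|e_k\|^2\ge\gamma E(t_k)+\nu_0,\qquad y_k(t_k)-q_k=-\alpha e_k.\tag{3.9}
$$

If $\alpha\ge1$, these relations force $t_{k+1}=t_k$, which proves (iii). From now on $\alpha<1$.

• *Second step: no Zeno behavior when $\nu_0>0$.* Suppose that there are infinitely many updates and that $t_k\to T^*<\infty$. Choose $0<\tau\le L$ with $2K\tau<\beta$, and then $k_0$ with $T^*-t_{k_0}\le\tau$. For $k>k_0$,

$$
q_k=y_{k_0}(t_k)-\alpha\sum_{k_0<j<k}S(t_k-t_j)e_j .
$$

Apply Lemma 4 to each coefficient, with indices starting at $k_0$. Take $f_{k_0}=\langle q_{k_0},Y\rangle$, and $f_k=\langle y_{k_0}(t_k),Y\rangle$ for $k>k_0$. By the first step, $B$ and $\sup_k|f_k|$ are rapid. Since $2\sigma\tau\le2K\tau\lambda^{1/\theta}$ and $2K\tau<\beta$, we obtain

$$
\sup_{k\ge0}\langle q_k,Y\rangle^2+\sum_{k\ge1}\langle e_k,Y\rangle^2\le Ce^{-\beta\lambda^{1/\theta}}.\tag{3.10}
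$$

Summing over $Y$ gives $\sum_k\|e_k\|^2<\infty$. By (3.9), $\gamma E(t_k)+\nu_0\to0$. This is impossible if $\nu_0>0$.

• *Third step: no Zeno behavior when $\nu_0=0$.* Now $\theta=1$ and $E(0)>0$. Suppose again that $t_k\to T^*<\infty$, so that (3.10) holds and $E(t_k)\to0$. As in the in-domain case [11], we show that the energy cannot vanish in finite time. For boundary damping this is a real issue, even without sampling [9].

By (3.8) and (3.10), $E$ extends continuously to $[0,T^*]$. Moreover, for some $c>0$, the components with $\lambda>\Lambda$ carry an energy of at most $Ce^{-c\Lambda}$ on this interval. Since $E(T^*)=0$, the energy has a first zero $T'>0$.

Because $\alpha\neq1$, we can fix $\varepsilon$ with $\frac{2\alpha}{1+\alpha^2}<\varepsilon<1$. By (2.7), each component satisfies $-v_r(t,0)=-\alpha y+\zeta$, where $\zeta=\alpha e+hv(t,0)$. The boundary terms of $\dot{\mathcal N}+\varepsilon\dot{\mathcal M}$ in (3.7) are then

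$$
\Big(\frac\varepsilon2(1+\alpha^2)-\alpha\Big)y^2+(1-\varepsilon\alpha)\zeta y+\frac\varepsilon2\zeta^2\ \ge\ -C\zeta^2\ \ge\ -C(|e|^2+\mathcal N).
$$

Let $P_\Lambda$ be the sum of $\mathcal N+\varepsilon\mathcal M$ over the components with $\lambda\le\Lambda$. It is equivalent to their total energy, uniformly in $\Lambda$. Since $\|e\|^2\le\gamma E\le C(P_\Lambda+e^{-c\Lambda})$, we get

$$
\dot P_\Lambda\ge-C_1\Lambda P_\Lambda-C_1e^{-c\Lambda}\quad\text{a.e. on }(0,T'),\qquad P_\Lambda(T')=0,
$$

with $C_1$ independent of $\Lambda$. Integrating backward,

$$
P_\Lambda(T'-t)\le C_1t\,e^{(C_1t-c)\Lambda}.
$$

Fix $0<t<\min(T',c/C_1)$ and let $\Lambda\to\infty$. Then $E(T'-t)=0$, contrary to the definition of $T'$. This completes the proof of (i).

• *Fourth step: stability.* Fix $t\ge0$. Let $\bar z$ solve the continuous-time loop from time $t$, starting from the state of $z$. By [10], there is $T$, depending only on $\Omega$ and $\alpha$, such that $E[\bar z](t+T)\le E(t)/8$.

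Both $z$ and $z-\bar z$ have locally square integrable outputs. Both satisfy a relation $u=-\alpha y+\alpha e$, with the same $e$. Summing the first line of (3.7) over the components, we find that each of their energies has derivative

$$
-\alpha\|y\|^2+\alpha\langle e,y\rangle\le\frac\alpha4\|e\|^2\le\frac\alpha4(\gamma E+\nu_0),
$$

where $E$ is the energy of $z$.

For $\gamma\le1$, this gives $E\le C(E(t)+\nu_0)$ on $[t,t+T]$. It then gives $E[z-\bar z](t+T)\le C(\gamma E(t)+\nu_0)$. Consequently,

$$
E(t+T)\le\Big(\frac14+2C\gamma\Big)E(t)+2C\nu_0 .
$$

Take $\gamma_0=\min(1,1/(8C))$ and iterate. This proves (ii). ∎

## 4 Illustration and conclusion

Let $\Omega=B(0,R)\setminus\overline B(x_0,R_0)$ with $|x_0|+R_0<R$, damped on the outer sphere with $\alpha=\alpha_1(x-x_0)\cdot\nu<1$. Condition (2.2) holds wherever the hole is placed, so the continuous-time loop is always exponentially stable.

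If $x_0=0$, Theorem 3 applies. If $|x_0|>R_0$, then

$$
\Sigma=\{\xi\in\Gamma_1:\operatorname{dist}(x_0,\mathbb R\xi)>R_0\}
$$

is a sheet of width $2R$ and index $n-1$. Theorems 1 and 2(i)–(ii) then apply in every even dimension. In the plane, (3.1) reads

$$
(S(t)\psi)(\xi)=\frac2\pi\,\psi(-\xi)\log\frac1{2R-t}+O(1)\qquad\text{as }t\uparrow2R .
$$

Thus moving a small hole by slightly more than its radius is enough to pass from Theorem 3 to Theorem 2. The cylindrical domain of Section 3.3 provides counterexamples in the odd dimensions $n\ge3$ as well.

### 4.1 Conclusion

Neither the multiplier condition nor a constant term in the threshold guarantees a Zeno-free solution of the event-triggered boundary damping loop. A sheet of odd index is an obstruction for arbitrarily small gains and all positive thresholds. On a spherical shell with gain below one, the loop is Zeno-free for angularly Gevrey-3 data, and the constant term is unnecessary for nonzero angularly analytic data.

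Three questions are left open.

- In the plane, we prove that no Zeno-free solution exists for the data of Theorem 2. We do not decide whether the updates accumulate or one of the steps first ceases to be well defined.
- We do not know whether Theorem 3 holds for all nonzero data in $\mathcal H$.
- We do not claim that sheets of odd index are the only geometric obstruction. In particular, the case of an off-centre hole that covers the centre is undecided.

## 5 Appendix

*Proof of Lemma 3.*

• *First step: reduction to a half-line.* Extend $(R-r)^{-2}$ from $[0,L]$ to a smooth positive function on $[0,\infty)$ that is constant for large $r$. The extended potential satisfies

$$
V\ge c\lambda^2-C,\qquad |V|+|V'|+|V''|\le C\lambda^2,\tag{5.1}
$$

with constants independent of $\ell$. Let $\widetilde S$ be the step response of (3.6) on the half-line. By finite propagation speed, $\widetilde S=S_\ell$ on $[0,2L)$.

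On the half-line, add to $\mathcal E$ a fixed multiple of $\int v^2$ that makes it equivalent to $\mathcal N$, uniformly in $\ell$. Keep $\mathcal M$ unchanged. The proof of (3.8), with Gronwall's lemma, then gives the same estimate with $C_T$ growing at most exponentially in $T$. The proof of Lemma 2, with $v^0=(t-r)_+$, shows that $\widetilde S$ is continuous on $[0,\infty)$. It also shows that $\widetilde S$ and the $H^1$ norm of the solution are $O(\lambda^3e^{c_0t})$, with $c_0$ independent of $\ell$.

Take $K>c_0$ large, and let $s=\sigma+i\omega$ with $\omega\in\mathbb R$. Then $s^2+V\notin(-\infty,0]$. Let $p(r)=\sqrt{s^2+V(r)}$ be the root with $\mu:=\operatorname{Re}p>0$. Let $f$ be a nonzero solution of $f''=p^2f$ that decays at infinity, and put $M=-f'/f$. We prove below that $f$ does not vanish and that

$$
\operatorname{Re}M(0)>h.\tag{5.2}
$$

Granting this, the Laplace transform of (3.6) gives

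$$
\int_0^\infty e^{-st}\widetilde S(t)\,dt=\frac1{M(0)-h}.
$$

The function $e^{-\sigma|t|}\widetilde S(|t|)$ is bounded, continuous and integrable. Its Fourier transform is $2\operatorname{Re}\big[(M(0)-h)^{-1}\big]>0$. It is therefore positive definite, which is the assertion of the lemma.

• *Second step: bounds on $p$.* From $p^2=s^2+V$ we get

$$
(\mu^2-\sigma^2)\Big(1+\frac{\omega^2}{\mu^2}\Big)=V,\qquad \mu^2|p|^2=\mu^4+\sigma^2\omega^2,\qquad \omega^2\ge V+\sigma^2-\mu^2 .
$$

For $K$ large, the first identity and (5.1) give $\mu\ge\sigma/2\ge1$. The other two relations give

$$
\mu^2|p|^2\ge\sigma^2\Big(V+\frac34\sigma^2\Big)\ge c\,\sigma^2\lambda^2 .
$$

Since $|p|\ge\mu$ and $\sigma=K\lambda^{1/3}$,

$$
\mu|p|^2\ge(\mu|p|)^{3/2}\ge c'K^{3/2}\lambda^2.\tag{5.3}
$$

This is where the exponent $1/3$ is used.

Put $b=p'/(2p)=V'/(4p^2)$. Then $b'=V''/(4p^2)-4b^2$ and $|\mu'|=|V'|\mu/(2|p|^2)=2|b|\mu$. By (5.1) and (5.3), we can fix $K$, independently of $\ell$, $\omega$ and $r$, so that

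$$
|b|\le\frac{\mu}{100},\qquad |b'|\le\frac{\mu^2}{100},\qquad|\mu'|\le\frac{\mu^2}{50},\qquad \mu>2h .
$$

• *Third step: the Riccati equation.* We have $M'=M^2-p^2$. Writing $M=p+b+\rho$, this becomes

$$
\rho'=2p\rho+(b+\rho)^2-b',\qquad \rho=0\ \text{ for large }r .
$$

We claim that $|\rho|<\mu/4$ on $[0,\infty)$. Otherwise, let $r_*$ be the largest point at which $|\rho|=\mu/4$. Then $|\rho|'\le\mu'/4\le\mu^2/200$ at $r_*$. On the other hand, the equation gives at that point

$$
|\rho|'\ge2\mu|\rho|-(|b|+|\rho|)^2-|b'|\ge(0.5-0.26^2-0.01)\,\mu^2>0.4\,\mu^2 .
$$

This contradiction proves the claim. In particular $M$ stays finite, so $f$ has no zero. Finally,

$$
\operatorname{Re}M(0)\ge\Big(1-\frac1{100}-\frac14\Big)\mu(0)>h,
$$

which is (5.2). ∎
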